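\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Arithmetic support and signal recovery]{Arithmetic support and the recovery of typical Dirac combs from arbitrary frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

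\begin{document}

\begin{abstract}
Let $f:\Z_N^d\to\{0,\dots,q-1\}$ be a uniformly random signal. Suppose that $\widehat f$ is observed on an arbitrary symmetric set of density $\rho$, in Gaussian noise of variance $\sigma^2\le q^2$ per sample. Let $p$ be the least prime factor of $N$, and put
$$W_0=q^{-2}\min\{p,\ q^2/\sigma^2\}^{\rho}.$$
We prove that once $W_0$ exceeds an absolute constant, $f$ can be recovered with mean square error at most $q^2e^{-cW_0}$ per sample, and exactly with probability at least $1-N^de^{-cW_0}$. The threshold is optimal up to the constant. The term $q^2/\sigma^2$ is needed for every set of frequencies, and for $d\ge2$ the term $p$ is needed for suitable sets of density at most $1/2$. More generally, for every symmetric set of missing frequencies we determine the information lost about $f$ to within $O(1)$ per sample. The main tool is an uncertainty principle in which the size of the support is replaced by the covolume of a lattice. For large $p$ we also obtain approximate recovery of typical signals with values in any fixed finite subset of $\C$.
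\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Suppose that a signal $f:\Z_N^d\to\C$ is sent through its Fourier transform and that the frequencies in a set $S$ never arrive. By the work of Matolcsi and Sz\H{u}cs \cite{MS73} and of Donoho and Stark \cite{DS89}, $f$ can still be identified when its support $E$ satisfies $|E||S|<N^d/2$. Iosevich and Mayeli \cite{IM24} relaxed this condition for sets $S$ that obey a restriction estimate. Garza, Gurevich, Iosevich, Mayeli, Nguyen and Shaffer \cite{G24} then asked whether having few values can take the place of having small support. For such signals, which they call Dirac combs, they replaced $E$ by one level set, the effective support.

Almost every signal with $q$ values has all its level sets of size about $N^d/q$. For these signals and an arbitrary set $S$, the conditions above allow only a bounded number of missing frequencies. We show that when the prime factors of $N$ are large, \emph{almost all} frequencies may be missing, wherever they lie, and we find how many are needed.

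Let $p$ be the least prime factor of $N$, let $\rho$ be the proportion of observed frequencies, and let $\sigma\le q$ be the noise level. Theorem \ref{main} says that a uniformly random signal with values in $\{0,\dots,q-1\}$ can be recovered with small error as soon as
\begin{equation}\label{intro}
\rho\cdot\tfrac12\log\min\{p,\ q^2/\sigma^2\}\ \ge\ \log q+C .
\end{equation}
Recovery is exact with high probability if $C$ is replaced by $\frac12\log\log N^d+C$. Without $p$, and up to the constant, \eqref{intro} is Shannon's necessary condition. So every set of frequencies is as good as any other, up to a constant per sample, until the signal-to-noise ratio reaches $p$. Beyond that point, when $d\ge2$, there are sets for which even noiseless data do not improve the threshold. Both facts follow from a formula, valid for every $N$, $d$ and symmetric $S$, for the information that the data lose (Theorem \ref{loss}).

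Some form of typicality is necessary. The indicator functions of $\{x_1=0\}$ and $\{x_1=1\}$ have the same Fourier coefficients outside a set of $N-1$ frequencies. Our decoder is least squares over all $q$-valued signals, and we make no claim about its running time.

Earlier results on signals of full support assume structure in the measurements.
\begin{itemize}
\item All integer signals are determined by exact data if and only if the observed set meets every Galois orbit of frequencies. See Levinson and Viviano \cite{LV25,LV26}, who also study lattice algorithms and their precision, and the earlier papers \cite{LM20,LMT21}.
\item Linear programming recovers a typical binary vector from just over half as many exact measurements as unknowns, if these are in general position \cite{DT10,MR11}. Fourier measurements on $\Z_N^d$ usually are not.
\item For $N=2$ and exact data on the frequencies of low degree, Anthony \cite{An26} found the threshold for a random Boolean function, following Vershynin \cite{Ve24} and Chen \cite{Ch26}.
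\item For stationary channels on $\Z$, conditions like \eqref{intro} without $p$ come from decoding one symbol at a time \cite{SL96}. That method uses the order on $\Z$.
\end{itemize}

Our approach is to view the differences of signals as a lattice, measured in a norm that records how visible they are in the data. By the reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RS24}, a lattice has many short vectors only if it has a dense sublattice. By symmetry, the densest sublattice consists of all integer functions with spectrum in some set $T$. Its covolume defines the \emph{arithmetic support} of $T$. We bound this quantity from below by turning cyclotomic determinants into an isoperimetric problem (Theorem \ref{UP}).

\section{Notations and Preliminaries}

Throughout, $N\ge2$, $G=\Z_N^d$, $n=N^d$, and $p$ is the least prime factor of $N$. With $\chi(t)=e^{2\pi it/N}$, we put
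$$\widehat f(m)=\frac1n\sum_{x\in G}\chi(-x\cdot m)f(x),\qquad P_Tf(x)=\sum_{m\in T}\chi(x\cdot m)\widehat f(m),\qquad \|f\|^2=\sum_{x\in G}|f(x)|^2 .$$
The spectrum of $f$ is the support of $\widehat f$. The set $S$ of missing frequencies is always symmetric, $S=-S$, which costs nothing for real signals. The observed set is $\Omega=G\setminus S$, and $\rho=|\Omega|/n$. Logarithms are natural, $H$ is Shannon entropy, and $c,C$ are positive absolute constants that may change from line to line.

A lattice $L$ is a discrete subgroup of a Euclidean space. Its covolume in its own span is $\det L$, and $\det\{0\}=1$. Sublattices may have any rank, and those of $\Z^k$ have determinant at least $1$. If $L'$ is a primitive sublattice, $L/L'$ is the projection of $L$ orthogonal to $L'$. Put
$$\theta(L)=\sum_{x\in L}e^{-|x|^2/2}.$$
For $L$ of rank $k$ with dual $L^*$, and for $t\ge1$, Poisson summation gives the standard facts
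\begin{equation}\label{poisson}
\theta(L)=\frac{(2\pi)^{k/2}}{\det L}\,\theta(2\pi L^*),\qquad \theta(L)\le t^k\theta(tL),\qquad \theta(L)\le\theta(L')\,\theta(L/L').
\end{equation}
We call $L$ \emph{$R$-thin} if $\det L'\ge R^{\rk L'}$ for every sublattice $L'$. The next lemma is the usual construction of the canonical filtration \cite{Gr84}.

\begin{lemma}\label{canon}
Let $R>0$. Among the sublattices $L'\subset L$ that minimize $\det L'/R^{\rk L'}$ there is a largest one, $L_0$. It is primitive and is preserved by every isometry of $L$. Moreover $L/L_0$ is $R$-thin and $L_0^*$ is $R^{-1}$-thin.
\end{lemma}

\begin{proof}
Only finitely many sublattices have determinant below a given bound, so minimizers exist, and they are primitive. The inequality $\det(L_1\cap L_2)\det(L_1+L_2)\le\det L_1\det L_2$ shows that a sum of minimizers is a minimizer. This gives $L_0$ and its invariance. The last two claims follow by comparing $L_0$ with the sublattices that contain it and with those that it contains.
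\end{proof}

\begin{theorem}[Reverse Minkowski theorem]\label{RM}
Let $L$ be an $R$-thin lattice of rank $k$. If $R\ge1$, then $\log\theta(L)\le Ck$. If $R\ge C$, then $\log\theta(L)\le ke^{-cR^2}$.
\end{theorem}

Regev and Stephens-Davidowitz \cite{RS24} proved that $\theta(L)$ is bounded for $R\ge C\log k$. Letwin, Reis and Rothvoss \cite{LRR26} reached the optimal range $R\ge C\sqrt{\log k}$. We claim no priority for Theorem \ref{RM}. Since we also need it for bounded $R$, we include a proof in Section \ref{RMproof}.

\section{Main Results}

Call $T\subset G$ \emph{rational} if $uT=T$ for every unit $u$ of $\Z_N$. By Galois conjugation, the spectrum of an integer-valued function is rational. For rational $T$, the lattice
$$L_T=\{h\in\Z^G:\ \widehat h=0\text{ outside }T\}$$
has rank $|T|$. A translation-invariant subspace of $\C^G$ is spanned by characters, so the $L_T$ are exactly the translation-invariant primitive sublattices of $\Z^G$.

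\begin{definition}[Arithmetic support]
The arithmetic support of a nonempty rational set $T$ is $w(T)=(\det L_T)^{2/|T|}$.
\end{definition}

To see the reason for the name, let $T$ be the annihilator of a subgroup $\Gamma$. The indicator functions of the cosets of $\Gamma$, which are the classical Dirac combs, form an orthogonal basis of $L_T$. Hence $w(T)=|\Gamma|$ is the size of their support.

\begin{theorem}[Uncertainty principle for arithmetic support]\label{UP}
Every nonempty rational set $T\subset G$ satisfies
$$w(T)\cdot|T|\ge N^d\qquad\text{and}\qquad w(T)\ge p^{\,1-|T|/N^d}.$$
\end{theorem}

The first inequality has the classical form, and it says little when $T$ is most of $G$. The second remains strong in that range. It is sharp up to a factor $4$.

\begin{proposition}\label{sharp}
Let $d\ge2$ and $1\le k\le p$. Fix $k$ lines through the origin of $\Z_p^2$, and let $\Omega$ be the set of $m\in G$ such that $(m_1,m_2)\bmod p$ lies on one of them. Then $S=G\setminus\Omega$ is rational, $\rho=(1+k(p-1))/p^2$, and $w(S)\le4p^{\rho}$.
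\end{proposition}

\subsection{Signal Recovery with Integer-Valued Dirac Combs}

In this subsection $q\ge2$, $0\le\sigma\le q$, and $f$ is uniformly distributed on $\{0,\dots,q-1\}^G$. We receive
$$Y=P_\Omega(f+\sigma Z),$$
where $Z$ is an independent standard Gaussian vector in $\R^G$. Let $f^*$ minimize $\|Y-P_\Omega g\|$ over $g\in\{0,\dots,q-1\}^G$, with any fixed rule for ties. For nonempty rational $T$ define
\begin{equation}\label{defW}
W_T=\frac{w(T)}{q^2}\Big(\frac{q^2}{\sigma^2}\Big)^{|T\setminus S|/|T|},\qquad W=\min_TW_T .
\end{equation}
When $\sigma=0$, this means $W_T=w(T)/q^2$ if $T\subset S$, and $W_T=\infty$ otherwise.

\begin{theorem}[Recovery criterion]\label{criterion}
If $W\ge C$, then each of the three quantities
\begin{equation}\label{three}
\PP(f^*\ne f),\qquad q^{-2}\,\E\|f^*-f\|^2,\qquad H(f\mid Y)
\end{equation}
is at most $ne^{-cW}$.
\end{theorem}

The case $S=\emptyset$, where $W=\sigma^{-2}$, shows that the form of this bound cannot be improved. The same numbers $W_T$ measure the damage when recovery fails.

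\begin{theorem}[The information lost]\label{loss}
For all $N,d,q,\sigma$ and $S$ as above,
$$\Big|\,H(f\mid Y)-\max_T\frac{|T|}2\log\frac1{W_T}\,\Big|\le Cn .$$
The maximum is over rational sets $T$, and the empty set contributes $0$.
\end{theorem}

Combining these results with the uncertainty principle removes all reference to the shape of $S$.

\begin{theorem}[Recovery from arbitrary frequencies]\label{main}
Let $W_0=q^{-2}\min\{p,q^2/\sigma^2\}^\rho$.
\begin{enumerate}
\item If $W_0\ge C$, then for every symmetric $S$ with $|S|=(1-\rho)n$, the quantities \eqref{three} are at most $ne^{-cW_0}$.
\item If $\sigma>0$ and $q^{-2}(q^2/\sigma^2)^\rho\le c$, then $H(f\mid Y)\ge n$ for every such $S$.
\item If $S$ is as in Proposition \ref{sharp}, $\rho\le1/2$ and $q^{-2}p^\rho\le c$, then $H(f\mid Y)\ge n$, even when $\sigma=0$.
\end{enumerate}
\end{theorem}

Parts (2) and (3) have content only when $q$ exceeds an absolute constant. For binary signals, the following application to discrete tomography shows that the order of magnitude in (1) is still correct.

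\begin{corollary}\label{tomo}
Let $p$ be prime and let $A$ be a uniformly random subset of $\Z_p^2$. Fix any $k$ directions, and record the number of points of $A$ on each line in those directions. If $k\ge\lambda(p+1)/\log p$ with $\lambda\ge C$, then $A$ can be reconstructed with at most $p^2\exp(-ce^\lambda)$ wrong points on average.
\end{corollary}

Thus any $(1+o(1))p\log\log p/\log p$ directions, with a suitable $o(1)$, determine almost every $A$ exactly. The data take at most $(p+1)^{kp}$ values, so $cp/\log p$ directions are necessary even for reconstruction with $o(p^2)$ wrong points.

\begin{remark}
If $d=1$, $N=p$ and $0\in\Omega$, there are only three nonempty rational sets. Then \eqref{defW} gives $W\ge q^{-2}(q^2/\sigma^2)^{(|\Omega|-1)/(p-1)}$, with no saturation at $p$.
\end{remark}

\subsection{Signal Recovery with General Dirac Combs}

In \cite{G24}, a Dirac comb with parameters $\delta,M$ takes its values in a set of complex numbers that have modulus at most $M$ and are at least $\delta$ apart. Such a set need not lie in a lattice. We still obtain a qualitative result, which also allows adversarial noise.

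\begin{theorem}\label{general}
Given $r\ge2$ and $\delta,M,\rho_0,\eta>0$, there are $p_0$ and $\sigma_0>0$ with the following property. Let $p\ge p_0$, let $\Omega$ be symmetric with $\rho\ge\rho_0$, and let $\cA\subset\C$ consist of $r$ numbers of modulus at most $M$ that are at least $\delta$ apart. Then for all but a proportion $e^{-\eta n/(16r)}$ of the signals $f:G\to\cA$, every $g:G\to\cA$ with
$$\|P_\Omega(g-f)\|\le\sigma_0\sqrt n$$
differs from $f$ at fewer than $\eta n$ points.
\end{theorem}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{UP}}

For $T,B\subset G$ of equal size, let $D(T,B)=\det(\chi(x\cdot m))_{m\in T,\,x\in B}$. Suppose that $T$ is rational, and let the columns of the integer matrix $A$ be a basis of $L_T$. Then $P_T=A(A^{\mathsf T}A)^{-1}A^{\mathsf T}$. Computing the principal minor of $P_T$ on $B$ in two ways gives
$$\frac{|D(T,B)|^2}{n^{|T|}}=\frac{(\det A_B)^2}{(\det L_T)^2},$$
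where $A_B$ consists of the rows indexed by $B$. If $D(T,B)\ne0$, then $\det A_B$ is a nonzero integer. So $|D(T,B)|^2$ is a rational number and
\begin{equation}\label{minor}
|T|\log w(T)\ge|T|\log n-2\log|D(T,B)| .
\end{equation}
Such a $B$ exists, and Hadamard's inequality gives $|D(T,B)|^2\le|T|^{|T|}$. This proves the first inequality.

For the second we use induction on $d$, which forces us to consider sets that are not rational. For nonzero $\alpha\in\mathbb Q(\chi(1))$, let $\ell(\alpha)$ be the average of $\log|\alpha'|$ over the Galois conjugates $\alpha'$ of $\alpha$. Then $\ell(\alpha\beta)=\ell(\alpha)+\ell(\beta)$. Since the Galois group is abelian, $\ell(\alpha)=\log|\alpha|$ whenever $|\alpha|^2$ is rational. By \eqref{minor}, it suffices to prove the following.

\smallskip
\noindent\emph{Claim. For every $T\subset\Z_N^d$ there is a set $B$ with $D(T,B)\neq0$ and}
$$e(T,B):=|T|\log N^d-2\ell(D(T,B))\ \ge\ |T|\Big(1-\frac{|T|}{N^d}\Big)\log p .$$

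Let $d=1$ and take $B=\{0,\dots,|T|-1\}$, so that $D(T,B)$ is a Vandermonde determinant. Put $\nu(0)=0$ and $\nu(a)=\ell(1-\chi(a))$ for $a\ne0$. If $a$ has order $s>1$, then $\nu(a)=\Lambda(s)/\varphi(s)$, where $\Lambda$ and $\varphi$ are the von Mangoldt and Euler functions (compare \cite{Ap70}). In particular $\sum_a\nu(a)=\log N$, and
$$e(T,B)=|T|\log N-\sum_{a,b\in T}\nu(a-b)=N\sum_{x\in\Z_N}\lambda(x)\,|\widehat{1_T}(x)|^2,$$
where
$$\lambda(x)=\sum_a\nu(a)(1-\chi(ax))=\sum_{s\mid N}\Lambda(s)\Big(1-\frac{c_s(x)}{\varphi(s)}\Big)$$
and $c_s$ is the Ramanujan sum. Every term of the last sum is nonnegative. If $x\ne0$, some prime power $s\mid N$ does not divide $x$, and for this $s$ we have $c_s(x)\le0$. Hence $\lambda(x)\ge\log p$ for $x\neq0$, while $\lambda(0)=0$. Plancherel's identity now gives the claim.

Let $d>1$. For $y\in\Z_N^{d-1}$ and $0\le j<N$ put
$$T_y=\{a\in\Z_N:(a,y)\in T\},\qquad U_j=\{y:|T_y|>j\}.$$
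Choose $B_j$ for $U_j$ by induction, and let $B=\bigcup_j\{j\}\times B_j$. (This is the recursion for lexicographic standard monomials \cite{CM95}.) The entry of the matrix in row $(a,y)$ and column $(j,b)$ is $\chi(a)^j\chi(b\cdot y)$.

For each $y$, list the numbers $\chi(a)$, $a\in T_y$, as $z_0,z_1,\dots$, and replace the corresponding rows by their divided differences at $z_0,\dots,z_i$, for $0\le i<|T_y|$. This divides the determinant by the Vandermonde determinant of the $z_i$. The new row $(i,y)$ has entry $0$ in column $(j,b)$ if $j<i$, and entry $\chi(b\cdot y)$ if $j=i$. The matrix is therefore block triangular, and with $I_y=\{0,\dots,|T_y|-1\}$ we get
$$D(T,B)=\pm\prod_yD(T_y,I_y)\prod_jD(U_j,B_j)\ne0 .$$
Since $\sum_y|T_y|=\sum_j|U_j|=|T|$, it follows that
$$e(T,B)=\sum_ye(T_y,I_y)+\sum_je(U_j,B_j).$$
Let $\phi(j,y)$ be $1$ if $j<|T_y|$ and $0$ otherwise, with $j$ and $y$ uniform and independent. The case $d=1$, the induction hypothesis, and the subadditivity of variance give
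$$\frac{e(T,B)}{\log p}\ge n\big(\E_y\Var_j\phi+\E_j\Var_y\phi\big)\ge n\Var\phi=|T|\Big(1-\frac{|T|}n\Big).\qed$$

\subsection{Proof of Proposition \ref{sharp}}

Rationality and the value of $\rho$ are immediate. Membership in $S$ depends only on the restriction of a character to the subgroup $\frac Np\Z_N^2\times\{0\}\cong\Z_p^2$. So $L_S$ is an orthogonal sum of isometric lattices, one on each coset of this subgroup, and we may assume that $G=\Z_p^2$.

The lattices $L_S$ and $L_\Omega$ are primitive and are orthogonal complements in $\Z^G$, so $\det L_S=\det L_\Omega$. Let $v_1,\dots,v_k$ span the given lines. Let $L'\subset L_\Omega$ be generated by the indicator functions of the sets $\{x:x\cdot v_i=t\}$. It has full rank $1+k(p-1)$.

For each $i$ these functions generate a lattice of determinant $p^{p/2}$. It contains the constant function $1$, which has norm $p$. The $k$ lattices become mutually orthogonal after the constants are projected out. Hence
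$$\det L'=p\cdot(p^{p/2-1})^k .$$
Modulo $p$, the lattice $L'$ is spanned by the homogeneous polynomials $(x\cdot v_i)^j$ with $0\le j<p$. Its image thus has dimension at most $\sum_j\min(k,j+1)=kp-\binom k2$. The image of the primitive lattice $L_\Omega$ has dimension $1+k(p-1)$. Therefore $[L_\Omega:L']\ge p^{(k-1)(k-2)/2}$, and $\det L_S\le p^{k(p+1-k)/2}$.

Since $|S|=(p+1-k)(p-1)$, we obtain $w(S)\le p^{k/(p-1)}$. Finally $k\le\rho(p+1)$, so $w(S)\le p^\rho p^{2/(p-1)}\le4p^\rho$. \qed

\subsection{Proof of Theorem \ref{criterion}}\label{critproof}

If $\sigma>0$, let $L$ be $\Z^G$ with squared norm $Q/8$, where
$$Q(h)=\frac{\|P_Sh\|^2}{q^2}+\frac{\|P_\Omega h\|^2}{\sigma^2}.$$
If $\sigma=0$, let $L$ consist of the integer functions with spectrum in $S$, and omit the second term of $Q$. In both cases $f^*-f\in L$, translations act on $L$ by isometries, and $Q(h)\ge\|h\|^2/q^2$.

Since $Q$ is diagonal in the Fourier basis, a sublattice $L_T\subset L$ has determinant $(W_T/8)^{|T|/2}$ in the new norm. Apply Lemma \ref{canon} with $R=\sqrt{W/8}$. The minimizer $L_0$ is one of the $L_T$, so the minimum is at least $1$. Thus $L$ is $R$-thin, and Theorem \ref{RM} gives
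\begin{equation}\label{thetaW}
\log\theta(L)\le ne^{-cW}.
\end{equation}

Fix $h\in L$. The event $f^*-f=h$ requires two independent events. First, $f+h$ must take its values in $\{0,\dots,q-1\}$. This has probability
$$\prod_x(1-|h(x)|/q)_+\le e^{-\|h\|^2/q^2}.$$
Second, if $\sigma>0$, we need $\langle Z,P_\Omega h\rangle\ge\|P_\Omega h\|^2/(2\sigma)$. This has probability at most $e^{-\|P_\Omega h\|^2/(8\sigma^2)}$. Hence
$$\PP(f^*-f=h)\le e^{-Q(h)/8}.$$

Summing over $h\ne0$ gives $\PP(f^*\ne f)\le\min\{1,\theta(L)-1\}\le2\log\theta(L)$. Also $\E e^{Q(f^*-f)/16}\le\theta(L)$, so Jensen's inequality gives
$$q^{-2}\,\E\|f^*-f\|^2\le\E Q(f^*-f)\le16\log\theta(L).$$
Finally $f^*$ is a function of $Y$. Comparing the law of $f^*-f$ with the probability distribution $e^{-Q/16}/\theta(L)$, we get
\begin{equation}\label{gibbs}
H(f\mid Y)\le H(f^*-f)\le\log\theta(L)+\tfrac1{16}\E Q(f^*-f),
\end{equation}
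which is at most $2\log\theta(L)$. Now use \eqref{thetaW} and decrease $c$. \qed

\subsection{Proof of Theorem \ref{loss}}

For the upper bound, keep the notation of Section \ref{critproof}. Inequality \eqref{gibbs} holds with no assumption on $W$. We have $\|f^*-f\|^2\le q^2n$ and $\|P_\Omega(f^*-f)\|\le2\sigma\|Z\|$, so $\E Q(f^*-f)\le5n$.

Apply Lemma \ref{canon} with $R=1$. Then $L_0=L_T$ for some rational $T$, and both $L/L_0$ and $L_0^*$ are $1$-thin. By \eqref{poisson} and Theorem \ref{RM},
$$\log\theta(L)\le\log\theta(L/L_0)+\log\theta(L_0^*)-\log\det L_0+Cn\le\frac{|T|}2\log\frac1{W_T}+Cn .$$
This proves the upper bound.

For the lower bound, fix a rational $T$ with $W_T<\infty$, and let $F=P_{G\setminus T}f$. Then
$$H(f\mid Y)\ge H(f\mid Y,F)=n\log q-H(F)-I(f;Y\mid F).$$
The vector $F$ lies in the lattice $\Gamma=\Z^G/L_T$. This lattice has rank $n-|T|$ and determinant $1/\det L_T$, and its dual is $L_{G\setminus T}\subset\Z^G$. By Poisson summation,
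$$\sum_{y\in\Gamma}e^{-\|y-\E F\|^2/q^2}\le(\sqrt\pi\,q)^{n-|T|}\det L_T\sum_{v\in\Z^G}e^{-\pi^2q^2\|v\|^2}\le C^nq^{n-|T|}\det L_T .$$
Since $\E\|F-\E F\|^2\le q^2n$, the comparison used in \eqref{gibbs} gives
$$H(F)\le(n-|T|)\log q+\log\det L_T+Cn .$$

Given $F$, only $P_{T\setminus S}Y$ carries information about $f$. If $T\subset S$, then $I(f;Y\mid F)=0$. Otherwise $\sigma>0$, and since $f$ has covariance at most $q^2I$, the capacity bound for a Gaussian channel gives
$$I(f;Y\mid F)\le\frac{|T\setminus S|}2\log\Big(1+\frac{q^2}{\sigma^2}\Big)\le\frac{|T\setminus S|}2\log\frac{q^2}{\sigma^2}+n .$$
Together these estimates give $H(f\mid Y)\ge\frac{|T|}2\log(1/W_T)-Cn$. \qed

\subsection{Proof of Theorem \ref{main} and Corollary \ref{tomo}}

Put $\mu=\min\{p,q^2/\sigma^2\}\ge1$. For every nonempty rational $T$,
$$\rho\le\frac{n-|T|}n+\frac{|T\setminus S|}n\le1-\frac{|T|}n+\frac{|T\setminus S|}{|T|}.$$
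By Theorem \ref{UP} and \eqref{defW}, it follows that $q^2W_T\ge\mu^\rho$. Thus $W\ge W_0$, and (1) follows from Theorem \ref{criterion}.

For (2), take $T=G$ in Theorem \ref{loss} and note that $w(G)=1$. For (3), take $T=S$, so that $|T|\ge n/2$ and $W_T\le4p^\rho/q^2$.

In Corollary \ref{tomo}, the data determine $\widehat{1_A}$ on $k$ lines through the origin, so $\rho\ge k/(p+1)$. Apply (1) with $q=2$ and $\sigma=0$, for which $W_0\ge e^\lambda/4$. \qed

\subsection{Proof of Theorem \ref{general}}

Rescale so that $M=1$, and put $\xi=\frac\delta2\sqrt{\eta/(2r)}$. We will choose a small $\eta'$, then a large $R$, and then $p_0$ and $\sigma_0$. Let $\mathcal G$ be the set of differences $h=g-f$ of $\cA$-valued signals that satisfy $\|P_\Omega h\|\le\sigma_0\sqrt n$ and are nonzero at $\eta n$ or more points. Our aim is to cover $\mathcal G$ by few balls.

\emph{Step 1: lifting to a lattice.} Let $a:\R^r\to\R^2=\C$ be the linear map that sends the standard basis to the elements of $\cA$. Give $L=(\Z^r)^G$ the squared norm
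$$Q(u)=\|u\|^2+\sigma_0^{-2}\|P_\Omega\,a(u)\|^2 .$$
Each $h\in\mathcal G$ equals $a(u)$ for some $u\in L$ with $\|u\|^2\le2n$ and $Q(u)\le3n$. Let $L_0$ be given by Lemma \ref{canon}. By Theorem \ref{RM}, the number of cosets of $L_0$ met by these vectors $u$ is at most
$$e^{3n/(2R)}\,\theta\big(R^{-1/2}(L/L_0)\big)\le\exp\big(3n/(2R)+rne^{-cR}\big)\le e^{\eta'n}$$
when $R$ is large.

The lattice $L_0$ is translation invariant. Its complex span is therefore $\bigoplus_m\chi(x\cdot m)V_m$ for some subspaces $V_m\subset\C^r$. Extend $a$ to a complex linear map $\C^r\to\C^2$, and let $\alpha_m$ be its operator norm on $V_m$.

For the rest of this proof, determinants refer to the standard norm. The $Q$-determinant of $L_0$ is at most $R^{rn}$, so
$$\log\det L_0+\frac12\sum_{m\in\Omega}\log(1+\alpha_m^2/\sigma_0^2)\le bn,\qquad b=r\log R .$$
Both terms on the left are nonnegative. Hence $\log\det L_0\le bn$. Also $\alpha_m\le\epsilon:=\sigma_0e^{2b/\rho_0}$ on a set $\Omega'$ of at least $\rho_0n/2$ frequencies.

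\emph{Step 2: smallness spreads from $\Omega'$ to almost all frequencies.} We claim that if $p_0$ is large, then
\begin{equation}\label{spread}
\alpha_m\le C_0\epsilon\quad\text{for all but $\eta'n$ frequencies $m$,}
\end{equation}
where $p_0$ and $C_0$ depend only on $r,b,\rho_0,\eta'$.

For a set $I\subset\{1,\dots,r\}$ of size $j\ge1$, the minor $\det_I(v_1,\dots,v_j)$ on the rows $I$ is an integer linear form on $(\Z^r)^{\otimes j}$. For $\mathbf m\in G^j$, let $\Delta_I(\mathbf m)\le\sqrt{j!}$ be its norm on $V_{m_1}\otimes\dots\otimes V_{m_j}$. Let $T_I\subset G^j$ be the support of $\Delta_I$, and let $\tau_I$ be its density.

Applied pointwise, $\det_I$ maps $L_0^{\otimes j}$ onto a lattice of integer functions on $G^j=\Z_N^{dj}$ whose span has spectrum $T_I$. So $T_I$ is rational and the image has finite index in $L_{T_I}$. The kernel has determinant at least $1$, and the nonzero singular values of the map are the numbers $\Delta_I(\mathbf m)$, $\mathbf m\in T_I$. Therefore
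$$\det L_{T_I}\le\det(L_0^{\otimes j})\prod_{\mathbf m\in T_I}\Delta_I(\mathbf m).$$
Here $\log\det(L_0^{\otimes j})=j(\rk L_0)^{j-1}\log\det L_0\le jr^{j-1}bn^j$. Theorem \ref{UP}, applied on $G^j$, now gives
\begin{equation}\label{zeroone}
\frac12\tau_I(1-\tau_I)\log p+\frac1{n^j}\sum_{\mathbf m\in T_I}\log\frac{\sqrt{j!}}{\Delta_I(\mathbf m)}\le b',
\end{equation}
where $b'$ depends only on $r$ and $b$. Both terms are nonnegative. So each $\tau_I$ is within $4b'/\log p$ of $0$ or $1$. Moreover, for $0<\lambda<1$, the density of $\{0<\Delta_I<\lambda\}$ is at most $b'/\log(1/\lambda)$.

If every $\tau_I$ is less than $1/2$, the sets $I$ of size one show that $V_m=0$ for all but $4rb'n/\log p$ frequencies, and \eqref{spread} holds. Otherwise take $I$ of the largest size $j$ with $\tau_I\ge1/2$. The set $(\Omega')^j$ has density at least $(\rho_0/2)^j$. For $\lambda$ small and $p_0$ large, Markov's inequality therefore provides $\mathbf m\in(\Omega')^j$ with two properties:
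\begin{itemize}
\item $\Delta_I(\mathbf m)\ge\lambda$;
\item for all but $\eta'n$ frequencies $m$, the point $(\mathbf m,m)$ lies in no $T_{I'}$ with $|I'|=j+1$.
\end{itemize}
By the first property, there are unit vectors $v_i\in V_{m_i}$ with $|\det_I(v_1,\dots,v_j)|\ge\lambda r^{-r/2}$. By the second, $V_m$ lies in their span for all but $\eta'n$ frequencies $m$. By Cramer's rule, a unit vector in that span has coefficients of modulus at most $r^{r/2}/\lambda$. Since $|a(v_i)|\le\epsilon$, this proves \eqref{spread}.

\emph{Step 3: covering.} Let $\mathcal E$ be the set of frequencies with $\alpha_m>C_0\epsilon$. It is symmetric. Suppose that $h,h'\in\mathcal G$ have lifts in the same coset of $L_0$. If $\sigma_0$ is small, then
$$\|P_{G\setminus\mathcal E}(h-h')\|\le C_0\epsilon\sqrt{8n}\le\xi\sqrt n/4 .$$
The vector $P_{\mathcal E}(h-h')$ has norm at most $4\sqrt n$ and lies in a fixed real subspace of dimension at most $2\eta'n$. So $\mathcal G$ is covered by at most $e^{\eta'n}(1+32/\xi)^{2\eta'n}$ balls of radius $\xi\sqrt n$ with centers in $\mathcal G$. Choose $\eta'$ so that this number is at most $e^{\eta n/(16r)}$.

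Fix a center $h$, and let $f$ be uniform on $\cA^G$. At each $x$ with $h(x)\ne0$, with probability at least $1/r$ the value $f(x)$ maximizes $\operatorname{Re}(z\overline{h(x)})$ over $z\in\cA$. In that case $f(x)+h(x)$ is at distance at least $|h(x)|\ge\delta$ from $\cA$. By Chernoff's bound, this happens at $\eta n/(2r)$ or more points, except with probability $e^{-\eta n/(8r)}$. Then $f+h$ is at distance at least $2\xi\sqrt n$ from $\cA^G$, so no $h'$ in the ball around $h$ has $f+h'\in\cA^G$. A union bound over the centers completes the proof. \qed

\subsection{Proof of Theorem \ref{RM}}\label{RMproof}

The reduction to an extremal lattice follows the strategy of \cite{RS24}. Step 4 adapts the use of stochastic localization by Paouris and Pathak \cite{PP26}, which goes back to Eldan and Lehec \cite{EL14}.

Let $L\subset\R^k$ have rank $k$, and let $Z$ be a standard Gaussian vector in $\R^k$. Define
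$$\Phi(z)=\log\sum_{x\in L}e^{\langle x,z\rangle-|x|^2/2},\qquad\cH(L)=\E\Phi(Z).$$
The function $\Phi$ is convex, so $\log\theta(L)=\Phi(0)\le\cH(L)$. We will prove that an $R$-thin lattice satisfies
\begin{equation}\label{goals}
\cH(L)\le k/4\ \text{ if }R\ge6,\qquad\cH(L)\le ke^{-cR^2}\ \text{ if }R\ge C .
\end{equation}
Together with the second fact in \eqref{poisson}, this gives the theorem.

Given $Z$, choose $X\in L$ with probability proportional to the corresponding term of the sum defining $\Phi(Z)$. Then $Z'=Z-X$ is a conditionally independent copy of $Z$ given $Z\bmod L$, and $\cH(L)=H(Z\mid Z\bmod L)$. Let $L'$ be a primitive sublattice. Revealing first the component of $Z$ orthogonal to $L'$ and applying the chain rule, we get
\begin{equation}\label{chain}
\cH(L)\le\cH(L/L')+\cH(L').
\end{equation}
Put
$$g=\nabla\Phi(Z)=\E[X\mid Z],\qquad\psi=Z-g=\E[Z\mid Z\bmod L],\qquad J_L=\E\psi\psi^{\mathsf T},\qquad K_L=I-J_L .$$
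The matrix $K_L$ is the mean conditional covariance of $Z$, and $J_L$ is the Fisher information of the periodized Gaussian. Both are positive definite. Orthogonality and Gaussian integration by parts give
\begin{equation}\label{ident}
\E gg^{\mathsf T}=\E gZ^{\mathsf T}=\E\nabla^2\Phi(Z)=K_L,\qquad\E|X|^2=2\tr K_L .
\end{equation}
For a symmetric matrix $A$, differentiation under the expectation gives a form of de Bruijn's identity:
\begin{equation}\label{deriv}
\frac d{dt}\Big|_{t=0}\cH(e^{tA}L)=\E\langle AX,Z-X\rangle=\E\langle A(Z-Z'),Z'\rangle=-\tr(AK_L).
\end{equation}

\emph{Step 1: reduction to scalar $K_L$.} We prove each bound in \eqref{goals} by induction on $k$. Increase $R$ until $\det L'=R^{\rk L'}$ for some nonzero sublattice $L'$. If $\rk L'<k$, then $L'$ is primitive, both $L'$ and $L/L'$ are $R$-thin, and \eqref{chain} finishes the induction.

Otherwise $\det L=R^k$. The $R$-thin lattices of determinant $R^k$ form a compact set by Mahler's criterion, so we may replace $L$ by one that maximizes $\cH$. If it has a nonzero sublattice of smaller rank with equality, we argue as before. If not, all nearby lattices of the same determinant are $R$-thin, and \eqref{deriv} vanishes for all traceless $A$. We may thus assume that
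$$\det L=R^k,\qquad K_L=\kappa I,\qquad0<\kappa<1 .$$
Put $\beta=\kappa/(1-\kappa)$.

\emph{Step 2: the first bound.} For any lattice $\Gamma$ of rank $k$, put $U_\Gamma=J_\Gamma^{-1}-I$, and fix $v\in\R^k$. Consider the $\Gamma$-periodic functions $F$ with $\E[F(Z)Z]=v$. Since $\E[F(Z)Z]=\E[F(Z)\psi]$, the least value of $\E(F(Z)-\langle v,Z\rangle)^2$ among them is $\langle U_\Gamma v,v\rangle$. It is attained at the odd function $F=\langle J_\Gamma^{-1}v,\psi\rangle$.

For $s\ge1$, the function
$$z\mapsto s\,\E F\big(z/s+\sqrt{1-s^{-2}}\,Z\big)$$
is $s\Gamma$-periodic. Its Hermite component of degree $j$ is $s^{1-j}$ times that of $F$. As $F-\langle v,\cdot\rangle$ has only components of degree at least $3$, we obtain $U_{s\Gamma}\preceq s^{-4}U_\Gamma$.

We have $U_L=\beta I$, and always $K_\Gamma\preceq U_\Gamma$ and $J_\Gamma\preceq U_\Gamma^{-1}$. Hence $K_{sL}\preceq\beta s^{-4}I$ for $s\ge1$, and $J_{sL}\preceq\beta^{-1}s^4I$ for $s\le1$.

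As $s\to\infty$ we have $\cH(sL)\to0$. The quantity $\cH(sL)+k\log(sR/\sqrt{2\pi e})$ is the relative entropy of $Z\bmod sL$ with respect to the uniform measure, and it tends to $0$ as $s\to0$. Integrating \eqref{deriv} with $A=I$ therefore gives
\begin{equation}\label{beta}
\cH(L)=\int_1^\infty\tr K_{sL}\,\frac{ds}s\le\frac{k\beta}4,\qquad
\cH(L)+k\log\frac R{\sqrt{2\pi e}}=\int_0^1\tr J_{sL}\,\frac{ds}s\le\frac k{4\beta}.
\end{equation}
If $R\ge6$, the second inequality forces $\beta\le1$, and the first gives $\cH(L)\le k/4$. This proves the first bound in \eqref{goals} for all lattices.

\emph{Step 3: a good section of the Voronoi cell.} Now let $R$ be large, with $L$ as at the end of Step 1. Let $\mathcal V$ be the Voronoi cell of $(6/R)L$, and let $\gamma_E$ be the standard Gaussian measure on a subspace $E$. The largest atom of a distribution is at least the exponential of minus its entropy. By Jensen's inequality and Step 2,
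$$\gamma_{\R^k}(\mathcal V)\ge e^{-\cH((6/R)L)}\ge e^{-k/4}.$$
Choose $E$ to maximize $2^{\dim E}\gamma_E(\mathcal V\cap E)$. Then $2^{\dim E}\ge2^ke^{-k/4}$, so $\dim E\ge k/2$.

Let $\mu$ be $\gamma_E$ conditioned on $\mathcal V$. Comparing $E$ with its hyperplanes shows that every one-dimensional marginal of $\mu$ has density at most $2/\sqrt{2\pi}$ at the origin. These densities are even and log-concave, so the bound holds everywhere. Each marginal therefore has variance at least $\pi/24>1/8$.

\emph{Step 4: stochastic localization.} Let $B_t$ be a Brownian motion in $\R^k$. Its projection to $E$ drives the stochastic localization of $\mu$ \cite{El13,LV24}. This is an adapted family of probability measures $\mu_t\propto e^{\langle y_t,x\rangle-t|x|^2/2}\mu$, with $\mu_0=\mu$, whose barycenters $a_t$ and covariances $A_t$ satisfy
$$da_t=A_t\,dB_t,\qquad dA_t=\sum_iH_{e_i}\,dB_t^i-A_t^2\,dt .$$
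Here $(e_i)$ is an orthonormal basis of $E$, and
$$H_v=\int\langle x-a_t,v\rangle(x-a_t)(x-a_t)^{\mathsf T}d\mu_t(x).$$
We have $a_0=0$ and $a_t\in\mathcal V$.

Each $\mu_t$ is more log-concave than $\gamma_E$, so it satisfies the Poincar\'e inequality with constant $1$ \cite{BL76}. Thus $A_t\preceq I$. For a unit vector $v$, the Cauchy--Schwarz and Poincar\'e inequalities give
$$\|H_v\|_{HS}^2\le\big(\Var_{\mu_t}\langle H_v(x-a_t),x-a_t\rangle\big)^{1/2}\le2\|H_v\|_{HS}.$$
By the symmetry of the third moments, this says that $\sum_iH_{e_i}^2\preceq4I$.

The second derivative of $A\mapsto\tr e^A$ in a direction $H$ is at most $\tr(e^AH^2)$. For $b\ge1$, It\^o's formula and Gr\"onwall's inequality then give, with traces taken on $E$,
$$\E\tr e^{-bA_t}\le k\exp(-b/8+3b^2t).$$
Let $\Pi_t$ be the projection onto the eigenvectors of $A_t$ in $E$ with eigenvalue below $1/16$. Set $t_0=(384/R)^2$ and $b=1/(96t_0)$, which is at least $1$ for large $R$. For $t\le t_0$,
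\begin{equation}\label{bad}
\E\tr\Pi_t\le k\exp(-b/16+3b^2t_0)=k\varepsilon^2,\qquad\text{where }\varepsilon=e^{-b/64}\le e^{-cR^2}.
\end{equation}

\emph{Step 5: the second bound.} Realize $Z$ as $B_{t_0}/\sqrt{t_0}$. Since $\E g=0$, It\^o's formula gives
$$g=\int_0^{t_0}M_t\,dB_t,\qquad M_t=t_0^{-1/2}\,\E[\nabla^2\Phi(Z)\mid B_t]\succeq0 .$$
By \eqref{ident}, $\E M_t=t_0^{-1/2}\kappa I$ and $\int_0^{t_0}\E\|M_t\|_{HS}^2\,dt=\kappa k$. Extend $A_t$ by zero on $E^\perp$, and let $\Pi_E$ be the projection onto $E$. Then $A_t\succeq(\Pi_E-\Pi_t)/16$. The It\^o isometry, the Cauchy--Schwarz inequality and \eqref{bad} give
$$\E\langle g,a_{t_0}\rangle=\int_0^{t_0}\E\tr(M_tA_t)\,dt\ge\frac{\sqrt{t_0}}{16}\Big(\frac{\kappa k}2-k\varepsilon\sqrt\kappa\Big).$$

On the other hand, $(R/6)a_{t_0}$ lies in the Voronoi cell of $L$, so $\langle x,(R/6)a_{t_0}\rangle\le|x|^2/2$ for every $x\in L$. Average this over the conditional law of $X$ given $Z$, take expectations, and use \eqref{ident}:
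$$\frac R6\,\E\langle g,a_{t_0}\rangle\le\kappa k .$$
Since $R\sqrt{t_0}=384$, the last two displays give $2\kappa-4\varepsilon\sqrt\kappa\le\kappa$, that is, $\kappa\le16\varepsilon^2$. By \eqref{beta}, $\cH(L)\le k\beta/4\le ke^{-cR^2}$ for $R\ge C$. \qed

\begin{thebibliography}{99}

\bibitem{An26} M. Anthony, \emph{How many Fourier levels determine a random Boolean function?}, arXiv:2612.47375.

\bibitem{Ap70} T. M. Apostol, \emph{Resultants of cyclotomic polynomials}, Proc. Amer. Math. Soc. 24 (1970), 457--462.

\bibitem{BL76} H. J. Brascamp and E. H. Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal. 22 (1976), 366--389.

\bibitem{CM95} L. Cerlienco and M. Mureddu, \emph{From algebraic sets to monomial linear bases by means of combinatorial algorithms}, Discrete Math. 139 (1995), 73--87.

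\bibitem{Ch26} Y. Chen, \emph{Low-degree Fourier threshold for random Boolean functions}, arXiv:2604.13493.

\bibitem{DS89} D. L. Donoho and P. B. Stark, \emph{Uncertainty principles and signal recovery}, SIAM J. Appl. Math. 49 (1989), 906--931.

\bibitem{DT10} D. L. Donoho and J. Tanner, \emph{Counting the faces of randomly-projected hypercubes and orthants, with applications}, Discrete Comput. Geom. 43 (2010), 522--541.

\bibitem{El13} R. Eldan, \emph{Thin shell implies spectral gap up to polylog via a stochastic localization scheme}, Geom. Funct. Anal. 23 (2013), 532--569.

\bibitem{EL14} R. Eldan and J. Lehec, \emph{Bounding the norm of a log-concave vector via thin-shell estimates}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, Springer, 2014.

\bibitem{G24} G. Garza, K. Gurevich, A. Iosevich, A. Mayeli, K. Nguyen and N. Shaffer, \emph{Effective support, Dirac combs, and signal recovery}, arXiv:2411.19195.

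\bibitem{Gr84} D. R. Grayson, \emph{Reduction theory using semistability}, Comment. Math. Helv. 59 (1984), 600--634.

\bibitem{IM24} A. Iosevich and A. Mayeli, \emph{Uncertainty principles on finite abelian groups, restriction theory, and applications to sparse signal recovery}, arXiv:2311.04331.

\bibitem{LV24} Y. T. Lee and S. S. Vempala, \emph{Eldan's stochastic localization and the KLS conjecture: isoperimetry, concentration and mixing}, Ann. of Math. 199 (2024).

\bibitem{LRR26} B. Letwin, V. Reis and T. Rothvoss, \emph{Strongly log-concave measures and lattices}, arXiv:2610.29238.

\bibitem{LM20} H. W. Levinson and V. A. Markel, \emph{Binary discrete Fourier transform and its inversion}, arXiv:2011.10130.

\bibitem{LMT21} H. W. Levinson, V. A. Markel and N. Triantafillou, \emph{Inversion of band-limited discrete Fourier transforms of binary images: uniqueness and algorithms}, arXiv:2112.05855.

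\bibitem{LV25} H. W. Levinson and I. Viviano, \emph{Recovery of integer images from minimal DFT measurements: uniqueness and inversion algorithms}, arXiv:2510.11949.

\bibitem{LV26} H. W. Levinson and I. Viviano, \emph{Recovery of integer signals from limited DFT samples: lattice methods and stability analysis}, arXiv:2608.17024.

\bibitem{MR11} O. L. Mangasarian and B. Recht, \emph{Probability of unique integer solution to a system of linear equations}, European J. Oper. Res. 214 (2011), 27--30.

\bibitem{MS73} T. Matolcsi and J. Sz\H{u}cs, \emph{Intersection des mesures spectrales conjugu\'ees}, C. R. Acad. Sci. Paris 277 (1973), 841--843.

\bibitem{PP26} G. Paouris and R. Pathak, \emph{Optimal mean width and metric entropy estimates for convex bodies}, arXiv:2607.29522.

\bibitem{RS24} O. Regev and N. Stephens-Davidowitz, \emph{A reverse Minkowski theorem}, Ann. of Math. 199 (2024), 1--49.

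\bibitem{SL96} S. Shamai and R. Laroia, \emph{The intersymbol interference channel: lower bounds on capacity and channel precoding loss}, IEEE Trans. Inform. Theory 42 (1996), 1388--1404.

\bibitem{Ve24} R. Vershynin, \emph{Are most Boolean functions determined by low frequencies?}, arXiv:2401.13143.

\end{thebibliography}

\end{document}
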